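# *Research Note*

Claude

*Autonomous unpublished manuscript*

## Finding a Path is Hard Even When the Truth is a Tree

**Abstract**

Meek (2001) proved that an optimal path graphical model is NP-hard to find for unrestricted data. I show that this remains true when the distribution to be approximated is a known tree model: a naive Bayes model on binary variables, or a Gaussian or zero-field Ising model on a comb or a subdivided star. I also classify every class of trees that is closed under edge contraction. The problem is NP-hard if the number of leaves is unbounded, and otherwise it is solved with polynomially many additions and comparisons of mutual informations. For Gaussian and zero-field Ising models the same dichotomy holds when leaves with a common neighbor are counted once.

## 1. Introduction

A path graphical model puts the variables in a line and approximates their joint distribution by a Markov chain. The best tree approximation is easy to compute (Chow & Liu, 1968), but Meek (2001) showed that the best path is NP-hard to find. His reduction writes an arbitrary graph into the pairwise statistics of ternary variables.

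One might hope that the difficulty comes from this arbitrary dependence. The natural test case is a distribution that is exactly a tree model. Here the Chow–Liu algorithm makes no error, and all that remains is to flatten a known tree into a line. With unbounded alphabets this assumption says little, because adding a variable that names the case turns any data set into a star model. With binary or Gaussian variables it leaves only one or two parameters per variable.

Besides Meek's theorem, hardness is known for Bayesian networks of bounded in-degree (Chickering, 1996), for polytrees (Dasgupta, 1999) and for networks of bounded treewidth (Srebro, 2001). Those model classes contain all trees, so a tree distribution poses them no approximation problem. I know of no earlier hardness result for paths on binary or Gaussian tree distributions. The closest positive results I know concern the traveling salesman problem on the matrices of Kalmanson (1975) and on a fixed number of lines (Rote, 1992).

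In this note, I prove hardness for binary models on stars, and for Gaussian and zero-field Ising models on combs and subdivided stars. The first construction also gives explicit data sets, which strengthens Meek's theorem for all three of his scores. I then give an algorithm for trees with few leaves. It shows that, among classes of trees closed under contraction, the hardness results cannot be extended.

## 2. Optimal Paths for Tree Distributions

Let $P$ be a distribution on variables $X_v$, and let $w(u,v)=I(X_u;X_v)$ be the mutual information in nats. A *path* $\pi$ is an ordering of all the variables, and its *weight* $W(\pi)$ is the sum of $w$ over consecutive pairs. The closest Markov chain with ordering $\pi$ has Kullback–Leibler divergence

$$\sum_v H(X_v)-H(P)-W(\pi)$$

from $P$ (Chow & Liu, 1968). An optimal path is therefore one of maximum weight. It is often convenient to add a *dummy* vertex with weight zero to every other vertex. Paths then correspond to *tours*, that is, cycles through all the vertices.

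Throughout, $P$ is Markov with respect to a given tree $T$ whose vertices are the variables. If $y,u,x,v$ occur in this order along a path of $T$, then

$$w(y,x)+w(u,v)\le \min\{\,w(y,u)+w(x,v),\ w(y,v)+w(u,x)\,\}. \tag{1}$$

The first bound follows from two uses of the data processing inequality. The second is $I(X_u;X_v\mid X_y)\le I(X_u;X_x\mid X_y)$ rearranged. Both also hold when $y$ is the dummy.

I call Gaussian and zero-field Ising tree models *symmetric*. Such a model has a correlation $\rho$ on each edge, with $0<|\rho|<1$, and correlations multiply along $T$. Give each edge the length $-\log\rho^2$ and let $d$ be the resulting distance. Then

$$w(u,v)=F(d(u,v)),\qquad F(d)=\sum_{j\ge1}\alpha_je^{-jd},$$

where $\alpha_j=1/(2j)$ for Gaussian models and $\alpha_j=1/(2j(2j-1))$ for Ising models. In both cases $F''>0$, both $F$ and $-F'$ are at least $e^{-d}/2$, and $F(d)=e^{-d}/2+O(e^{-2d})$ for $d\ge1$.

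Three shapes of tree play a special role. A *star* has a center adjacent to all other vertices, and a model on it is a naive Bayes model. A *comb* is a path, called its spine, with one leaf attached to each vertex. A *subdivided star* has a center from which *legs* of two vertices each extend.

## 3. NP-Hardness for Stars, Combs and Subdivided Stars

The decision problem is the following.

> The tree-to-path (TP) decision problem: Given a tree model with rational parameters and a rational number $\kappa$, is there a path of weight at least $\kappa$?

**Theorem 1** *The TP problem is NP-hard for binary models on stars. For Gaussian models, and for zero-field Ising models, it is NP-hard on combs and NP-hard on subdivided stars.*

I describe each reduction with real parameters, and assume that the size $n$ of the source instance exceeds a suitable constant. In each reduction, the optimal weights of yes and no instances are separated by a gap of at least $n^{-O(1)}$. The parameters and the threshold can be computed to any inverse polynomial accuracy, and the weights have polynomially bounded derivatives in the parameters. Rounding to $O(\log n)$ bits therefore preserves the gap.

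**Grid graphs.** A grid graph is a finite induced subgraph of the square lattice. Deciding whether one has a Hamiltonian cycle is NP-complete (Itai, Papadimitriou & Szwarcfiter, 1982). One may assume that the graph is connected and has minimum degree at least two.

Let $(x,y)$ be the top vertex of the rightmost column. It has degree two, so every Hamiltonian cycle uses its edge to $(x,y-1)$. Adding the vertices $(x+1,y)$ and $(x+1,y-1)$ only replaces this edge by a forced detour. Do the same on the left.

The result is a grid graph $G=(V,E)$ with $n$ vertices $v=(x_v,y_v)$, which after translation lie in $\{1,\dots,n\}^2$. Its rightmost column is $\{R_1,R_2\}$ and its leftmost column is $\{L_1,L_2\}$. Every Hamiltonian cycle uses the edges $R_1R_2$ and $L_1L_2$.

The first two reductions use $V$ as the leaves of a tree with internal vertices $Z$. A *core* is a sequence consisting of $R_1$, then all of $Z$ in some order, then $R_2$, or the reverse of such a sequence. Let $M$ be the largest weight of a core. I arrange that the following conditions hold for some $\gamma>0$ and some numbers $p(v)$.

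(i) A path that does not contain a core as a subpath has weight at most $M-\gamma$.

(ii) For distinct $u,v\in V$, the weight $w(u,v)$ is within $\gamma/(4n)$ of $p(u)+p(v)-\gamma\Delta(u,v)$, where $\Delta=1$ on edges of $G$ and $\Delta\ge2$ on other pairs.

(iii) Every $p(v)$ is at least $\gamma$, and $p(v)\ge\max\{p(L_1),p(L_2)\}+\gamma$ for $v\notin\{L_1,L_2\}$.

The numbers $p(v)$ are vertex potentials in the sense of Held & Karp (1970).

**Lemma 1** *Assume (i)–(iii), and put*

$$W^*=M+2\sum_{v\in V}p(v)-p(R_1)-p(R_2)-p(L_1)-p(L_2)-(n-2)\gamma .$$

*If $G$ is Hamiltonian, some path has weight at least $W^*-\gamma/4$. Otherwise every path has weight at most $W^*-3\gamma/4$.*

*Proof.* By (iii), $W^*\ge M$. By (i), a path without a core therefore has weight at most $W^*-\gamma$.

A path with a core has $n-2$ further edges. They form two disjoint paths that cover $V$ and lead from $R_1,R_2$ to the ends $e_1,e_2$ of the whole path. By (ii), their total weight is within $\gamma/4$ of

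$$2\sum_{v\in V}p(v)-p(R_1)-p(R_2)-p(e_1)-p(e_2)-\gamma\sum\Delta,$$

where the last sum runs over these $n-2$ edges. If $\{e_1,e_2\}\ne\{L_1,L_2\}$, or if one of the edges is not in $G$, the whole path has weight at most $W^*-3\gamma/4$. Otherwise these edges, together with $R_1R_2$ and $L_1L_2$, form a Hamiltonian cycle of $G$.

Conversely, delete $R_1R_2$ and $L_1L_2$ from a Hamiltonian cycle and join the two pieces by a core of weight $M$. The resulting path has weight at least $W^*-\gamma/4$. ∎

**Binary stars.** The strength of a leaf will encode its horizontal coordinate, and its skewness will encode its vertical coordinate. Skewness enters the mutual information with the wrong sign for a distance, so I reflect one color class of the grid. A similar separation of the color classes appears in the hardness proof for the maximum traveling salesman problem by Barvinok et al. (2003).

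Let $Z=\{z\}$, $\varepsilon=n^{-2}$ and $\sigma_v=(-1)^{x_v+y_v}$. Define

$$a_v=\varepsilon^4(1+\varepsilon^3x_v),\qquad b_v=\sqrt3\,\varepsilon^7\sigma_vy_v,$$

$$m_v=\frac{-b_v}{\sqrt{4a_v^3+b_v^2}},\qquad \lambda_v=\frac{2a_v^2}{\sqrt{4a_v^3+b_v^2}}.$$

Then $m_v=O(1/n)$ and $\lambda_v=O(\varepsilon^2)$. All variables take the values $\pm1$. The center $X_z$ is uniform, and the leaves are independent given the center, with

$$P(X_v=s\mid X_z=t)=\tfrac12(1+m_vs+\lambda_vst).$$

Put $\phi_v=\lambda_vX_v/(1+m_vX_v)$. Direct calculation gives

$$E\phi_v=0,\qquad E\phi_v^2=\frac{\lambda_v^2}{1-m_v^2}=a_v,\qquad E\phi_v^3=\frac{-2m_v\lambda_v^3}{(1-m_v^2)^2}=b_v .$$

Relative to the product of its marginals, the pair $(X_z,X_v)$ has density $1+X_z\phi_v$. The pair $(X_u,X_v)$ has density $1+\phi_u\phi_v$. Take expectations under the product measure in

$$(1+\xi)\log(1+\xi)=\xi+\xi^2/2-\xi^3/6+O(\xi^4).$$

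Since $\phi_v=O(\varepsilon^2)$, this gives

$$w(z,v)=\frac{a_v}{2}+O(\varepsilon^8),\qquad w(u,v)=\frac{a_ua_v}{2}-\frac{b_ub_v}{6}+O(\varepsilon^{16}). \tag{2}$$

Suppose that the neighbors of $z$ on a path are not $R_1$ and $R_2$. By Equation 2, the edges at $z$ have total weight at most $M-\varepsilon^7/2+O(\varepsilon^8)$. The other edges contribute $O(n\varepsilon^8)$, so the path has weight at most $M-\varepsilon^7/4$. Thus (i) holds with $\gamma=\varepsilon^{14}/4$.

Expanding Equation 2 gives $w(u,v)=p(u)+p(v)-\gamma\Delta(u,v)+O(\varepsilon^{16})$, where

$$p(v)=\frac{\varepsilon^8}{4}+\frac{\varepsilon^{11}x_v}{2}+\gamma(x_v^2+y_v^2),\qquad \Delta(u,v)=(x_u-x_v)^2+(\sigma_uy_u+\sigma_vy_v)^2 .$$

For vertices of opposite colors, $\Delta$ is the squared Euclidean distance. For vertices of the same color, $\Delta\ge4$. This proves (ii). Condition (iii) holds because $n^2\gamma=o(\varepsilon^{11})$. Lemma 1 now proves the first claim of the theorem.

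**Symmetric combs.** Let $\varepsilon=n^{-5}$ and $\delta=\varepsilon^4$. For each $v\in V$, place a spine vertex at the point $t_v=\varepsilon^2(y_v+\varepsilon x_v)/2$ of the real line. These points are at least $\varepsilon^3/2$ apart, and they determine the order and the edge lengths of the spine $Z$. Attach $v$ to its spine vertex by an edge of length $-\log\delta-\varepsilon x_v$.

For two leaves,

$$\begin{aligned}w(u,v)&=\tfrac12\delta^2\exp\big(\varepsilon(x_u+x_v)-|t_u-t_v|\big)+O(\delta^4)\\&=p(u)+p(v)-\gamma\Delta(u,v)+O(\delta^2n^3\varepsilon^3),\end{aligned}$$

where

$$\gamma=\frac{\delta^2\varepsilon^2}{4},\qquad p(v)=\frac{\delta^2}{2}\Big(\frac12+\varepsilon x_v+\varepsilon^2x_v^2\Big),\qquad \Delta(u,v)=(x_u-x_v)^2+|y_u-y_v| .$$

The error is $O(\gamma/n^2)$, and (ii) and (iii) follow.

To check (i), consider the forest formed by the edges of a path inside $Z$. An edge that is not a spine edge can be exchanged for some spine edge between its ends without creating a cycle. This gains $\Omega(\varepsilon^3)$. Once only spine edges remain, adding a missing one gains $\Omega(1)$. Hence any forest other than the spine is lighter than the spine by $\Omega(\varepsilon^3)$. The edges that meet $V$ have total weight $O(n\delta)=o(\varepsilon^3)$ and cannot make up this loss.

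It remains to consider paths that contain the whole spine. For every $z\in Z$ and $v\in V$,

$$w(z,v)=\tfrac12\delta\big(1+\varepsilon x_v+O(n^2\varepsilon^2)\big).$$

If the spine is not flanked by $R_1$ and $R_2$, the edges that meet $Z$ have total weight at most $M-\Omega(\delta\varepsilon)$. The edges inside $V$ add only $O(n\delta^2)$. This proves (i), and Lemma 1 gives the claim for combs.

**Symmetric subdivided stars.** Here each vertex has only one coordinate, its *depth*, which is its distance from the center. I therefore use a different source problem.

> The A-trail decision problem: Given a plane graph whose degrees are even and at least four, is there a closed Euler trail in which successive edges are always neighbors in the cyclic order around their common vertex?

Bent & Manber (1987) proved that deciding the existence of an A-trail is NP-complete. Andersen & Fleischner (1995) proved it for simple 3-connected plane Eulerian graphs, which satisfy the degree condition.

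Number the edges at a vertex $1,\dots,D$ in cyclic order. An A-trail uses either the *first pairing* $(1,2),\dots,(D-1,D)$ or the *second pairing* $(2,3),\dots,(D-2,D-1),(D,1)$. The question is whether one can choose a pairing at every vertex so as to obtain a single closed trail. Let $G$ be an instance with $n$ edges.

*Costs.* Give a leg vertex of depth $h$ the potential $F(2h)/2$. Define the *cost* of a pair as the sum of its two potentials minus its weight. However the potentials of the center and the dummy are chosen, the weight of a tour is a constant minus its cost. Vertices at depths $h\le h'$ on different legs have cost $c(h,h')$, and the two vertices of one leg have cost $c^*(h,h')$, where

$$c(h,h')=\frac{F(2h)+F(2h')}{2}-F(h+h'),\qquad c^*(h,h')=\frac{F(2h)+F(2h')}{2}-F(h'-h).$$

The function $c^*$ has positive derivative in $h'$ and negative derivative in $h$. It is negative at $h'=3h$ and positive for large $h'$. It therefore vanishes at a unique $h'=\psi(h)>3h$, and $\psi$ is smooth with $\psi'>0$.

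All depths will lie in the fixed interval $[1/2,\Lambda]$, where $\Lambda=\psi(2)+1$. On this interval, the convexity and monotonicity of $F$ give

$$c(h,h')=\Theta\big((h-h')^2\big),\qquad c(h,h'')\ge c(h,h')+c(h',h'')\ \text{ for } h\le h'\le h'', \tag{3}$$

$$c^*(h,h')\le F(2h)-F(h)=-\Omega(1)\ \text{ for } h<h'\le2h. \tag{4}$$

Give the center the potential $F(1/2)-F(1)/2$ and the dummy the potential $-F(2\Lambda)/2$. The center then has cost zero to vertices of depth $1/2$, and the dummy has cost zero to vertices of depth $\Lambda$. All other depths will lie in $[3/4,\Lambda-1/2]$. Since $F(h)-F(2h)/2$ and $F(2h)$ are strictly decreasing, every other pair that involves the center or the dummy costs $\Omega(1)$.

*Gadgets.* Let $\eta=n^{-3}$. For the $j$th vertex of $G$, of degree $D$, define the depths

$$h_i=1+\frac{j}{2n}+i\eta\quad(1\le i\le D-2),\qquad h_{D-1}=\psi(h_{D-2})+\tau,\qquad h_D=\psi(h_1)+\tau,$$

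where $\tau$ is chosen below. Represent the $i$th edge at this vertex by a *terminal* of depth $h_i$. Add four more vertices, forming two legs called *rungs*, with depths $(h_1,h_D)$ and $(h_{D-2},h_{D-1})$.

Each pairing is realized by disjoint paths that join the paired terminals and cover the gadget. Every rung vertex is visited next to the terminal of the same depth, which costs zero. The first pairing uses neither rung edge. The second uses both, for the pairs $(D,1)$ and $(D-2,D-1)$.

In either realization the edges other than rungs cost $O(n^2\eta^2)$ in total. The cost of a rung has the sign of $\tau$ and magnitude $\Theta(|\tau|)$. By continuity, some $\tau=O(n^2\eta^2)$ gives the two realizations the same cost. Use this $\tau$, which can be approximated by bisection.

*Chains.* For each edge of $G$, link its two terminals by a chain of $O(1)$ legs, each with depth ratio in $(1,2]$. The first and last legs contain the terminals. Successive legs meet at a *relay*, which consists of two vertices of equal depth, one from each leg. Let one relay in the whole construction have depth $1/2$ and one have depth $\Lambda$.

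A *site* is a relay, the shallow part of a gadget (depths $h_1,\dots,h_{D-2}$), or its deep part. There are $O(n)$ sites, and each remaining relay need only lie in a prescribed interval of constant length. The depths of different sites can therefore be kept $\Omega(1/n)$ apart. Every vertex constructed lies on exactly one leg, so the legs and the center form a subdivided star.

*Correctness.* Let $B$ be the total cost of all chain legs and of one realization of each gadget. An A-trail gives a tour of cost $B$. The tour joins the two vertices of each relay, passing through the center at depth $1/2$ and through the dummy at depth $\Lambda$.

Conversely, consider a tour of cost at most $B+\eta^2$. Apart from chain legs, only rungs can have negative cost. The costs of all rungs and realizations total $O(n^3\eta^2)=O(n^{-3})$ in absolute value. By Equation 4, the tour must use every chain leg, and it must attach the center and the dummy to their relays. By Equation 3, an edge between different sites that is not a leg costs $\Omega(n^{-2})$, so the tour has no such edge.

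Inside a gadget, each terminal thus has one tour edge and each rung vertex has two. Counting degrees in the deep site shows that the tour uses either no rung or both. Compare it with the realization that does the same.

Call the interval between two consecutive distinct depths of a site a *gap*. The degrees on one side of a gap determine the parity of the number of edges of that site that span it. The tour and the realization therefore have the same parities. In the realization, each gap is spanned at most once, and no edge spans two gaps.

By Equation 3, the tour pays at least as much in this gadget as the realization does. It pays $\Omega(\eta^2)$ more unless it spans every gap equally often. In that case the unspanned gaps divide the gadget into parts with two terminals each, so the tour pairs the terminals as the realization does. If this happens in every gadget, the tour gives an A-trail.

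Hence, if $G$ has no A-trail, every tour costs at least $B+\Omega(\eta^2)$. This completes the proof of Theorem 1. ∎

The star construction also applies when the input is a list of cases, as in Meek's formulation.

**Corollary 1** *Finding an optimal path for a data set is NP-hard for the maximum likelihood (ML) score, the minimum description length (MDL) score and the Bayesian score of Cooper & Herskovits (1992). This holds even if all variables are binary and the frequencies of every pair of variables agree exactly with a given naive Bayes model.*

*Proof.* Choose a prime $q$ between $n^{30}$ and $2n^{30}$, and round the conditional probabilities of the star model to multiples of $1/q$. This changes path weights by $O(n/q)=o(\gamma)$.

Number the leaves $1,\dots,n$. For each $t\in\{-1,1\}$ and $\alpha,\beta\in\{0,\dots,q-1\}$, create a case with $X_z=t$, in which $X_i=1$ exactly when

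$$(\alpha+\beta i)\bmod q<q\,P(X_i=1\mid X_z=t).$$

The residues for two different leaves are independent and uniform. These $N=2q^2$ cases therefore reproduce every pairwise marginal of the rounded model.

The ML score of a path is $NW(\pi)$ plus a constant. The MDL penalty is the same for all paths, because all variables are binary.

For the Bayesian score, suppose that a parent configuration occurs $m$ times and that the child equals $1$ in $j$ of these cases. The contribution to the Bayesian score is $-\log\big[(m+1)\binom mj\big]$. The contribution to the ML score is $-mH(j/m)$, where $H$ is the binary entropy. Since

$$\frac{e^{mH(j/m)}}{m+1}\le\binom mj\le e^{mH(j/m)},$$

the two scores of a path differ by $O(n\log N)=o(N\gamma)$. The gap of Lemma 1 thus survives for all three scores. ∎

## 4. Finding Optimal Paths When There Are Few Leaves

In this section $n\ge3$ is the number of variables, and a *support* is a vertex of $T$ adjacent to a leaf. As is usual for the Chow–Liu algorithm, an addition or comparison of weights counts as one step.

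**Theorem 2** *Given $T$ and the weights, an optimal path can be found in $n^{O(k^2)}$ steps in each of the following cases:*

*(a) $T$ has at most $k$ leaves, and the variables have arbitrary finite alphabets;*

*(b) $T$ has at most $k$ supports, and the model is symmetric.*

*Proof.* I construct an order of the vertices such that some optimal tour has only $O(k^2)$ edges leaving each prefix. Dynamic programming then finds an optimal tour.

In case (a), let $K$ consist of the leaves and the vertices of degree at least three. In case (b), let $K$ consist of the supports and the vertices of degree at least three. In both cases $|K|\le2k$. For (b), this follows by deleting the leaves of $T$, since every leaf of the remaining tree is a support.

The vertices of degree two outside $K$ form fewer than $2k$ paths of $T$, called *segments*. Each segment lies between two vertices of $K$. In case (b), the leaves attached to one support form a *bundle*. A *block* is a segment or a bundle.

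For $v\notin K$, define the *level* $\ell(v)=\max_{s\in K}w(v,s)$. By data processing, the maximum is attained at a vertex adjacent to the block of $v$. Choose one such vertex as the *anchor* of $v$. A *group* consists of the vertices with a given block and a given anchor. There are at most $5k$ groups.

Order the vertices with the dummy and $K$ first, followed by the others in nonincreasing order of level. Along a segment, $\ell$ is the maximum of a nonincreasing function and a nondecreasing function. Its maximum over any interval is therefore attained at an end. Break ties so that the part of each segment outside any prefix is an interval.

An edge inside a segment has *size* equal to the square root of the number of edges of $T$ between its ends. An edge inside a bundle has size equal to the difference between the positions of its ends in the order. Among optimal tours, take those with the most edges inside blocks. Among these, choose a tour $C$ for which those edges have the least total size.

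*Every edge of $C$ inside a segment is an edge of $T$.* Suppose that $uv$ is not. Deleting $u$ and $v$ from $C$ leaves a path that contains the dummy and all vertices lying between $u$ and $v$ in $T$. This path has an edge $xy$ such that $x$ lies between $u$ and $v$ and $y$ does not. After swapping the names $u$ and $v$ if necessary, Equation 1 applies to $y,u,x,v$.

One of the two replacements of $\{uv,xy\}$, by $\{yu,xv\}$ or by $\{yv,ux\}$, gives a tour. Neither lowers the weight or changes the number of edges inside blocks. Both lower the total size. Indeed, if $y$ is outside the segment, then $uv$ is replaced by a shorter edge. If $y$ is inside, then either both edges become shorter, or their total length is unchanged and strict concavity of the square root applies. This contradicts the choice of $C$.

*Few edges of $C$ leave any prefix.* Only $O(k)$ such edges meet $K$ or the dummy. By the preceding claim, only $O(k)$ lie inside segments. Orient $C$, and classify each remaining edge by its group inside the prefix, its group outside the prefix, and its direction. There are $O(k^2)$ classes, and I show that each contains at most one edge.

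Suppose that $ab$ and $a'b'$ are in one class, with $a,a'$ in the prefix. They have the same direction, so replacing them by $aa'$ and $bb'$ gives a tour. This exchange does not lower the weight, for the following reasons.

In case (a), data processing gives $w(u,v)\ge\min\{\ell(u),\ell(v)\}$ within a group, because one of the two vertices lies between the other and their anchor. It also gives $w(a,b)\le\ell(b)$ and $w(a',b')\le\ell(b')$, because the corresponding paths of $T$ pass through $K$. Hence

$$w(a,a')+w(b,b')\ge\max\{\ell(b),\ell(b')\}+\min\{\ell(b),\ell(b')\}\ge w(a,b)+w(a',b').$$

In case (b), let $h_v$ be the distance from $v$ to $K$, so that $\ell(v)=F(h_v)$. Within a group, $d(u,v)\le h_u+h_v$. If the path from $u$ to $v$ in $T$ meets $K$, then $d(u,v)\ge h_u+h_v$. Since $\max\{h_a,h_{a'}\}\le\min\{h_b,h_{b'}\}$, convexity gives

$$\begin{aligned}w(a,a')+w(b,b')&\ge F(h_a+h_{a'})+F(h_b+h_{b'})\\&\ge F(h_a+h_b)+F(h_{a'}+h_{b'})\ \ge\ w(a,b)+w(a',b').\end{aligned}$$

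If $a$ and $b$ are in different blocks, the exchange increases the number of edges inside blocks. If they are in one bundle, it preserves that number and lowers the total size. Either outcome contradicts the choice of $C$.

*Dynamic programming.* A state for a prefix lists the $O(k^2)$ tour edges that leave it. It also records how these edges are paired by paths that cover the prefix. There are $n^{O(k^2)}$ states. For each state, keep the largest weight of a partial tour. To add the next vertex, try all ways of completing its degree to two, and allow a cycle to close only at the last vertex. This finds an optimal tour, and deleting the dummy gives an optimal path. ∎

The two theorems together give the classification.

**Theorem 3** *Let $\mathcal T$ be a class of trees closed under edge contraction.*

*(a) If the number of leaves is bounded on $\mathcal T$, the TP problem for discrete models on $\mathcal T$ is solvable from the weights in polynomially many steps. Otherwise it is NP-hard, even for binary variables.*

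*(b) If the number of supports is bounded on $\mathcal T$, the TP problem for symmetric models on $\mathcal T$ is solvable from the weights in polynomially many steps. Otherwise it is NP-hard, both for Gaussian models and for zero-field Ising models.*

*Proof.* The positive claims follow from Theorem 2. If the number of leaves is unbounded, contraction produces every star, and Theorem 1 applies.

Now let $T\in\mathcal T$ have at least $m^2$ supports, where $m\ge3$, and let $T'$ be $T$ with its leaves deleted. Suppose first that $T'$ has at least $m$ leaves. For $m$ of them, keep the incident edge of $T'$ and one edge to a leaf of $T$. Contracting all other edges gives a subdivided star with $m$ legs.

Otherwise $T'$ is covered by fewer than $m$ paths, and one of them contains $m$ supports. Keep one leaf edge at each of these supports and one edge between each consecutive two. Contracting all other edges gives a comb with $m$ leaves.

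If the number of supports is unbounded, one of these alternatives occurs for infinitely many $m$. Then $\mathcal T$ contains all subdivided stars or all combs, and Theorem 1 applies. ∎

## 5. Conclusion

The hardness of finding an optimal path does not require complicated dependence in the data. It is already present when binary variables are independent given one observed binary variable. Over classes of trees closed under contraction, the complexity is governed by the number of leaves, or by the number of supports for symmetric models. Stars separate the two criteria. They are easy for zero-field Ising models and become NP-hard once the leaves may have biases of order $1/n$.

Two questions remain. I do not know whether the exponent in Theorem 2 must grow with $k$. Also, the reductions have only inverse polynomial gaps, so they leave open whether binary or Gaussian tree distributions admit a polynomial-time approximation scheme.
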